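# Estimation without excitation for nonlinear systems with drifting parameters on compact sets: sharp drift rates and a finite energy gain for smooth systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time estimation for discrete-time nonlinear systems with time-varying parameters when nothing is assumed about the excitation. All variables lie in compact sets, and the state is exponentially i-IOSS with the parameter regarded as an input. We measure the cumulative error in excess of the ambiguity that remains after a fixed number of further measurements. For a Lipschitz output, and for every state that is detectable with a delay, this is the full error. Suppose that the undisturbed parameter flow is Lipschitz uniformly in time and that the drift per step is at most a known $\nu$. Then the long-run average excess error is at most proportional to the average disturbance plus $\nu\log(1/\nu)$. If the flow is nonexpansive in a Euclidean norm, the last term improves to $\nu\sqrt{\log(1/\nu)}$. Each rate is optimal for its class. For sufficiently smooth systems with random-walk parameters that are detectable on a neighborhood of the state set, we remove both the logarithm and the need to know $\nu$. An average of randomly perturbed full information estimates then has a finite $\ell_1$ gain from the disturbances to the excess error, however nonlinearly the parameters enter. The estimators need no observability test, but they rely on exact global optimization.

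*Keywords:* Moving horizon estimation, state estimation, parameter estimation, fundamental limits.

## 1. Introduction

Control and fault detection require estimates of the current state and predictions of the next output. These must be computed from a model whose parameters are uncertain and change during operation. The data often do not determine the parameters, and may never do so. One would still like the estimates to be accurate whenever the disturbances and the parameter drift are small. In this paper, we determine how accurate they can be made.

Moving horizon estimation (MHE) is robustly stable for known parameters under incremental input/output-to-state stability (i-IOSS), see, e.g., Schiller et al. (2023). Schiller and Müller (2023, 2024) treated unknown constant and time-varying parameters by updating the parameter prior only after a horizon has been found observable. For the time-varying case, they introduced an incremental boundedness condition on the parameter dynamics, which is our starting point. If no horizon is observable, their bound retains the initial error and grows with the accumulated disturbance, even for quantities that the outputs reveal. Muntwiler et al. (2023) obtained state estimates without excitation, provided that past data determine the state irrespective of the parameter. This excludes many systems in which the parameter acts on the state before it reaches the output.

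For linear regressions, small prediction errors without excitation are a basic fact of adaptive estimation. The standard analysis bounds the mean square error by a multiple of the drift $\nu$, which gives order $\sqrt\nu$ for the mean error (Ioannou and Sun, 2012; Herbster and Warmuth, 2001); see Jin et al. (2026) for recent excitation-free bounds. In the linear case, order $\nu$ follows from convex function chasing (Sellke, 2020; Argue et al., 2021). For nonlinear parameterizations with a constant parameter, Li (2026) derived prediction regret bounds under stochastic noise. For a constant parameter and exact data, Doron-Arad et al. (2026) bounded the cumulative error by an entropy integral; see also the multiscale potential of Liu et al. (2021). To our knowledge, the optimal dependence on the drift was not known for general nonlinear parameterizations, even without a hidden state.

We resolve this question for three classes of systems on compact sets whose state is detectable for known parameters. We show that whatever can be inferred with a fixed delay can be estimated in real time, up to a cumulative excess error. The long-run average of this error is at most a constant times the average disturbance plus the following drift term.

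| System | Undisturbed parameter dynamics | Drift term |
|---|---|---|
| i-IOSS, $\nu$ known | Lipschitz uniformly in time | $\nu\log(1/\nu)$ |
| i-IOSS, $\nu$ known | nonexpansive in a Euclidean norm | $\nu\sqrt{\log(1/\nu)}$ |
| smooth, detectable near the state set | identity (random walk) | $\nu$ |

For each row, some system in the class admits no better rate. The last row is a finite gain from the disturbance energy $\sum_t\|w_t\|$ to the cumulative excess error, and it needs no bound on the drift. The lower bound for the second row shows that no such gain exists for Lipschitz systems in general. For quantities that are detectable with a delay, moving horizon versions with horizon $N$ add a term of order $1/N$. Our estimators are idealized, and we make no claim of computational efficiency.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$. Sums over $j<t$ start at $j=0$. Expectation is denoted by $\mathbb E$, and mutual information (in nats) by $\mathrm{MI}$. The letter $C$ denotes constants that may change from line to line. They may depend on the system, the target $\varphi$ and the design constants $\lambda,L,\kappa$, but not on $\nu$, time or the trajectory.

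## 2. Problem setup

We consider the system class of Schiller and Müller (2024),

$$x_{t+1}=f(x_t,z_t,u_t,w_t),\qquad z_{t+1}=g(z_t,u_t,w_t),\qquad y_t=h(x_t,z_t,u_t,w_t), \tag{1}$$

with state $x_t\in\mathbb X\subset\mathbb R^{n_x}$, parameter $z_t\in\mathbb Z\subset\mathbb R^d$, known input $u_t\in\mathbb U$ and unknown disturbance $w_t\in\mathbb W$. The four sets are compact, $0\in\mathbb W$, and $f,g,h$ are continuous on them.

A *trajectory* is a solution of (1) that respects these sets. The true trajectory exists for all times. Other trajectories are marked by a tilde and always have the same inputs as the true one.

We want to estimate a scalar target

$$s_t=\varphi(x_t,z_t,u_t),$$

where $\varphi$ is continuous, and Lipschitz in $(x,z)$ uniformly in $u$. Vector targets, such as the state, are treated componentwise. An *estimator* computes $\hat s_t$ from priors $\hat x_0\in\mathbb X$ and $\hat z_0\in\mathbb Z$, the inputs $u_0,\dots,u_t$ and the outputs $y_0,\dots,y_{t-1}$. We write $e_0=\|x_0-\hat x_0\|+\|z_0-\hat z_0\|$.

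Let $g_t=g(\cdot,u_t,0)$. A parameter sequence has *drift at most $\nu$* if $\|z_{t+1}-g_t(z_t)\|\le\nu$ for all $t$.

**Assumption 1.** The maps $g(\cdot,u,0)$, $u\in\mathbb U$, send $\mathbb Z$ into itself. There is $K\ge1$ such that every finite composition of them is $K$-Lipschitz.

Schiller and Müller (2024, Ass. 1) require a function $V(z,\tilde z)$, comparable to $\|z-\tilde z\|$, that increases by at most a multiple of $\|w-\tilde w\|$ per step. For invariant $\mathbb Z$, Assumption 1 follows from the case $w=\tilde w=0$ of that condition, imposed on $\mathbb Z$ and $\mathbb U$. If $V$ is a weighted Euclidean norm, then $K=1$ after a linear change of coordinates. This includes the random walk $g=z+Bw$.

## 3. Detectability and observability concepts

We use the following detectability property of the state.

**Assumption 2 (i-IOSS).** There are $c>0$ and $\lambda\in(0,1)$ such that any two trajectories with the same inputs satisfy

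$$\|x_t-\tilde x_t\|\le c\Big(\lambda^t\|x_0-\tilde x_0\|+\sum_{j<t}\lambda^{t-1-j}\big(\|z_j-\tilde z_j\|+\|w_j-\tilde w_j\|+\|y_j-\tilde y_j\|\big)\Big).$$

This follows from the i-IOSS Lyapunov function of Schiller and Müller (2024) by iterating its dissipation inequality and taking square roots. It remains valid if $\lambda$ is increased.

For the smooth case, let $\pi=(z,u_0,\dots,u_{M-1})$. Let $F(x,\pi)$ and $\mathcal Y(x,\pi)$ be the state after $M$ steps and the first $M$ outputs of (1), started at $(x,z)$ with $w\equiv0$.

**Assumption 3 (smooth system).** The functions $f,h,\varphi$ are of class $C^{2d+2}$ on the whole space, and $g=z+Bw$. There is an open set $O\supset\mathbb X$ with the following property. For every $\epsilon>0$, there are $M\ge1$ and $c_M$ such that

$$\|F(x,\pi)-F(\tilde x,\pi)\|\le\epsilon\|x-\tilde x\|+c_M\|\mathcal Y(x,\pi)-\mathcal Y(\tilde x,\pi)\| \tag{2}$$

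for all $x,\tilde x\in O$ and $\pi\in\mathbb Z\times\mathbb U^M$.

Condition (2) holds if the inequality in Assumption 2 extends to undisturbed solutions that start near $\mathbb X$. Under Assumption 3, the constant $\lambda\in(0,1)$ below is arbitrary.

We now describe what can be known in hindsight. The data-fit cost of a trajectory of length $t$ is

$$\tilde J_t=\lambda^t\big(\|\tilde x_0-\hat x_0\|+\|\tilde z_0-\hat z_0\|\big)+\sum_{j<t}\lambda^{t-1-j}\big(\|\tilde w_j\|+\|\tilde y_j-y_j\|\big).$$

Its value $J_t$ on the true trajectory satisfies

$$\sum_{t\le T}J_t\le\frac1{1-\lambda}\Big(e_0+\sum_{j<T}\|w_j\|\Big). \tag{3}$$

Fix any delay $L\ge1$ and any gain $\kappa>0$.

**Definition 4 (ambiguity and excess error).** The ambiguity at time $t$ is

$$D_t=\max\big(|\tilde s_t-s_t|-\kappa\tilde J_{t+L}-\kappa J_{t+L}\big)_+,$$

where the maximum is over all trajectories of length $t+L$. The cumulative excess error of an estimator is

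$$\mathcal E_T=\sum_{t<T}\big(|\hat s_t-s_t|-D_t\big)_+.$$

Thus $D_t=0$ when the data up to time $t+L-1$ determine $s_t$ with noise gain $\kappa$. The ambiguity depends on the excitation along the true trajectory, and the estimator does not know it. For many targets it is always zero.

**Definition 5.** The target is *detectable with delay $L$* if any two trajectories with the same inputs satisfy

$$|s_t-\tilde s_t|\le\kappa\Big(\lambda^{t+L}\big(\|x_0-\tilde x_0\|+\|z_0-\tilde z_0\|\big)+\sum_{j<t+L}\lambda^{t+L-1-j}\big(\|w_j\|+\|\tilde w_j\|+\|y_j-\tilde y_j\|\big)\Big).$$

In this case, $D_t=0$ and $\mathcal E_T=\sum_{t<T}|\hat s_t-s_t|$. For large enough $\kappa$, there are two basic examples.

- If $h$ is Lipschitz in $(x,z,w)$ uniformly in $u$, then each component of $h(x,z,u,0)$ is detectable with delay one. This is output prediction.
- Consider $x_i^+=x_{i+1}+w_i$ for $i<n_x$, $x_{n_x}^+=f_0(x,z,u)+w_{n_x}$ and $y=x_1+w_{n_x+1}$, with any Lipschitz $f_0$. The whole state is detectable with delay $n_x$, and Assumption 2 holds. Assumption 3 holds as well if $f_0$ is smooth and $g=z+Bw$. The parameter need never be observable.

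## 4. Estimation without excitation

We first construct the estimators (Section 4.1) and then bound their errors (Section 4.2).

### 4.1 Design

**Hindsight intervals.** At time $t+L$, we compute

$$a_t=\min(\tilde s_t+\kappa\tilde J_{t+L}),\qquad b_t=\max(\tilde s_t-\kappa\tilde J_{t+L})$$

over all trajectories of length $t+L$. Let $I_t$ be the closed interval between $a_t$ and $b_t$, and let $\ell_t(p)$ be the distance from $p$ to $I_t$.

Inserting the true trajectory gives $a_t\le s_t+\kappa J_{t+L}$ and $b_t\ge s_t-\kappa J_{t+L}$. Together with Definition 4, this also shows that both endpoints lie within $D_t+\kappa J_{t+L}$ of $s_t$. Hence, for all $p$,

$$\ell_t(s_t)\le\kappa J_{t+L},\qquad \big(|p-s_t|-D_t\big)_+\le\ell_t(p)+\kappa J_{t+L}. \tag{4}$$

**Elimination of the state.** Next, we express the target as a function of the parameter path $\zeta=(\zeta_0,\dots,\zeta_t)$. Let $\|\zeta\|_t=\sum_{j\le t}\lambda^{t-j}\|\zeta_j\|$.

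Choose $\rho$ with $\mathbb Z\subset(-\pi\rho,\pi\rho)^d$. Let $\psi_1,\psi_2,\dots$ list the functions $\cos(k^\top z/\rho)$ and $\sin(k^\top z/\rho)$ for nonzero integer vectors $k$, each shifted by a constant so that $\psi_i(\hat z_0)=0$. Let $k_i$ be the frequency of $\psi_i$.

**Lemma 6.** Under Assumption 2 or 3, there are functions $H_t$ of the parameter path, determined by the data available at time $t$, such that

$$\sum_{t<T}|H_t(z_0,\dots,z_t)-s_t|\le C\Big(e_0+\sum_{j<T}\|w_j\|\Big). \tag{5}$$

They can be chosen as follows.

(a) Under Assumption 2, there is a constant $c_1\ge1$ such that $|H_t(\zeta)-H_t(\zeta')|\le c_1\|\zeta-\zeta'\|_t$ for all $\zeta,\zeta'\in(\mathbb R^d)^{t+1}$.

(b) Under Assumption 3, $H_t$ depends only on $\zeta_t$. On $\mathbb Z$, it has an expansion $H_t=c_{t,0}+\sum_{i\ge1}c_{t,i}\psi_i$ with $|c_{t,i}|\le C\|k_i\|^{-2d-2}$.

The proof is in Appendix A.

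It remains to solve a prediction problem. Given $H_0,\dots,H_t$ and closed intervals $I_0,\dots,I_{t-1}$, we must choose $p_t$ close to $I_t$. We give two rules for this.

Since $I_t$ arrives $L$ steps late, we run $L$ copies of the rule, as in Weinberger and Ordentlich (2002). Copy $i$ receives $I_t$ if $t\equiv i \pmod L$, and the interval $\mathbb R$ otherwise. The estimate $\hat s_t$ is the value $p_t$ of copy $t \bmod L$. It uses only data available at time $t$. In the description and analysis of a rule, $\ell_t$ is the distance to the interval that the rule receives.

**The information rule.** This rule uses Lemma 6(a) and a drift bound $\nu\in(0,1/2]$. Let

$$n=\lceil\log_2(1/\nu)\rceil,\qquad \sigma_k=2^{-k}\quad(0\le k\le n),\qquad A=c_1\frac{\operatorname{diam}\mathbb Z+3K+2\sqrt d}{1-\lambda}.$$

Then $\sigma_n\le\nu<2\sigma_n$. Let $\mathcal P_t\subset\mathbb Z^{t+1}$ be the set of paths with drift at most $\nu$. Any two values of $H_t$ on $\mathcal P_t$ differ by at most $A$.

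To each $\zeta\in\mathcal P_t$ we attach an artificial observation $Y_{t,k}$ of resolution $\sigma_k$, of one of two types.

- *Quantized.* Let $\mathbb Z_k$ be a maximal $\sigma_k$-separated subset of $\mathbb Z$. For each multiple $j\le t$ of $2^{n-k}$, $Y_{t,k}$ records the point of $\mathbb Z_k$ nearest to $\zeta_j$, with a fixed rule for ties.
- *Gaussian.* Let $\theta=\sqrt\lambda$ and let $G$ be a standard Gaussian vector. Then $Y_{t,k}=\Xi_t+\sigma_kG$, where
$$\Xi_t=\Big(\frac{\theta^t}{\sqrt{1-\theta^2}}\,\zeta_0,\ \theta^{t-1}\zeta_1,\ \dots,\ \theta\zeta_{t-1},\ \zeta_t\Big).$$

For a random path $\zeta$ with finitely supported law $\mu$ on $\mathcal P_t$, and a function $\ell:\mathbb R\to[0,\infty)$, define

$$\Phi_t(\mu)=\sum_{k=0}^n\sigma_k\,\mathrm{MI}(\zeta;Y_{t,k}),$$

$$\Psi_t[\ell]=\sup_\mu\Big\{\Phi_t(\mu)-\mathbb E_\mu\Big[\sum_{j<t}\ell_j(H_j(\zeta))+\ell(H_t(\zeta))\Big]\Big\}. \tag{6}$$

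Here and below, paths and their laws are truncated to the required length. The rule is

$$p_t=\sup_{a\in\mathbb R}\Big\{a-128A\big(\Psi_t[0]-\Psi_t[(a-\cdot)_+]\big)\Big\}. \tag{7}$$

Deriving a predictor from a potential in this way follows the relaxation method of online learning (Rakhlin et al., 2012). The sum over scales is related to the potentials of Liu et al. (2021) and Doron-Arad et al. (2026). The important difference is that (6) uses one law $\mu$ for all scales, which allows the effects of the drift on different scales to cancel in part.

**The ensemble rule.** This rule uses Lemma 6(b) and no drift bound. Let $\alpha_i=\alpha\|k_i\|^{-d-3/2}$, with $\alpha>0$ so small that $\sum_i\alpha_i\|k_i\|/\rho\le1/2$. For every sequence $\xi$ with entries in $[-1,1]$, the function $R_\xi=\sum_i\alpha_i\xi_i\psi_i$ is $\frac12$-Lipschitz and vanishes at $\hat z_0$. Consider the perturbed full information problem

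$$Q_t(\xi)=\min_{\zeta\in\mathbb Z^{t+1}}\Big\{\|\zeta_0-\hat z_0\|+\sum_{j<t}\big(\|\zeta_{j+1}-\zeta_j\|+\ell_j(H_j(\zeta_j))\big)-R_\xi(\zeta_t)\Big\}. \tag{8}$$

Let $\hat z_t(\xi)$ be the lexicographically smallest endpoint of a minimizer. It is a Borel function of $\xi$. With independent $\xi_i$ uniform on $[-1,1]$, the rule is

$$p_t=\mathbb E\,H_t(\hat z_t(\xi)). \tag{9}$$

Random perturbation of the objective is a standard device (Kalai and Vempala, 2005). Rule (9) adapts the functional Steiner point of Sellke (2020) to nonconvex costs, by perturbing in infinitely many Fourier directions with summable weights.

### 4.2 Error analysis

Write $\omega(\nu)=\nu\log(1/\nu)$ for quantized observations and $\omega(\nu)=\nu\sqrt{\log(1/\nu)}$ for Gaussian ones. The next lemma bounds the information that the drift can create. It is proved in Appendix B.

**Lemma 7.** Let Assumptions 1 and 2 hold, with $K=1$ in the Gaussian case.

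(a) From $Y_{t,k}$ one can compute a path $\hat\zeta$ such that $\mathbb E|H_t(\hat\zeta)-H_t(\zeta)|\le A\sigma_k$ for every $\zeta\in\mathcal P_t$.

(b) There are numbers $r_t\ge0$ with $\sum_{t<T}r_t\le C(1+T\omega(\nu))$ such that $\Phi_0(\mu)\le r_0$ and $\Phi_{t+1}(\mu)\le\Phi_t(\mu)+r_{t+1}$ for all $\mu$.

We now bound the loss of the two rules.

**Lemma 8.** Under the conditions of Lemma 7, rule (7) satisfies, for every path $z$ with drift at most $\nu$,

$$\sum_{t<T}\ell_t(p_t)\le C\Big(1+T\omega(\nu)+\sum_{t<T}\ell_t(H_t(z))\Big).$$

*Proof.* The suprema in (6) are finite by Lemma 7(b). Fix $t$, real numbers $a,b$ and laws $\mu,\mu'$. Put $\Delta=a-b$ and

$$q=\mathbb E_\mu(a-H_t)_++\mathbb E_{\mu'}(H_t-b)_+,\qquad \Gamma=\Phi_t\Big(\frac{\mu+\mu'}2\Big)-\frac{\Phi_t(\mu)+\Phi_t(\mu')}2.$$

Let a fair bit $\beta$ select whether $\zeta$ is drawn from $\mu$ or from $\mu'$. By the chain rule, $\Gamma=\sum_k\sigma_k\mathrm{MI}(\beta;Y_{t,k})\ge0$. We claim that

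$$\Delta\le128A\,(2\Gamma+q+\nu). \tag{10}$$

This is clear if $\Delta\le8q$ or $\Delta\le16A\nu$. Otherwise, the inequality $\Delta\le q+A$ gives $\Delta<8A/7$. Hence $\sigma_n<\Delta/(16A)<1$, and there is $k\in\{0,\dots,n\}$ with

$$\frac{\Delta}{32A}<\sigma_k\le\frac{\Delta}{16A}.$$

Compute $\hat\zeta$ from $Y_{t,k}$, and guess $\beta$ by comparing $H_t(\hat\zeta)$ with $(a+b)/2$. By Markov's inequality and Lemma 7(a), the guess is wrong with probability at most $(q+2A\sigma_k)/\Delta\le1/4$. Fano's inequality yields

$$\mathrm{MI}(\beta;Y_{t,k})\ge\log2-\tfrac14\log4-\tfrac34\log\tfrac43>\tfrac18.$$

Thus $\Gamma\ge\Delta/(256A)$, which proves (10).

Now insert $(\mu+\mu')/2$ into $\Psi_t[0]$. This shows that $2\Psi_t[0]$ is at least $2\Gamma+q$, plus the objective of $\Psi_t[(a-\cdot)_+]$ at $\mu$, plus the objective of $\Psi_t[(\cdot-b)_+]$ at $\mu'$. Using (10) and taking suprema over $\mu$ and $\mu'$, we obtain

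$$a-b\le128A\big(2\Psi_t[0]-\Psi_t[(a-\cdot)_+]-\Psi_t[(\cdot-b)_+]+\nu\big).$$

Therefore $p_t$ is finite, and for all $a$ and $b$,

$$a-p_t\le128A\big(\Psi_t[0]-\Psi_t[(a-\cdot)_+]\big),\qquad p_t-b\le128A\big(\Psi_t[0]-\Psi_t[(\cdot-b)_+]+\nu\big).$$

If the received interval is $[a,b]$, then $\ell_t$ dominates both $(a-\cdot)_+$ and $(\cdot-b)_+$. Consequently,

$$\ell_t(p_t)\le128A\big(\Psi_t[0]-\Psi_t[\ell_t]+\nu\big). \tag{11}$$

This also holds for the interval $\mathbb R$.

Lemma 7(b) gives $\Psi_0[0]\le r_0$ and $\Psi_{t+1}[0]\le\Psi_t[\ell_t]+r_{t+1}$. The point mass at $z$ gives $\Psi_{T-1}[\ell_{T-1}]\ge-\sum_{t<T}\ell_t(H_t(z))$. Summing (11) over $t<T$ proves the lemma. ∎

**Lemma 9.** Under Assumption 3, rule (9) satisfies, for every path $z$ in $\mathbb Z$,

$$\sum_{t<T}\ell_t(p_t)\le C\Theta,\qquad \Theta=\|z_0-\hat z_0\|+\sum_{t<T}\big(\|z_{t+1}-z_t\|+\ell_t(H_t(z_t))\big).$$

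*Proof.* Since $R_\xi$ is $\frac12$-Lipschitz and vanishes at $\hat z_0$, we have $Q_0(\xi)=0$. Inserting $z$ into (8) gives $Q_T(\xi)\le2\Theta$.

A minimizer for $Q_{t+1}(\xi)$ has $\zeta_{t+1}=\zeta_t$, because a final move costs more than it gains. Truncating this minimizer shows that, for every $\xi$,

$$Q_{t+1}(\xi)-Q_t(\xi)\ge\ell_t\big(H_t(\hat z_{t+1}(\xi))\big)\ge0. \tag{12}$$

As a function of $\xi_i$, the value $Q_t$ is concave and Lipschitz, with supergradient $-\alpha_i\psi_i(\hat z_t(\xi))$. Integrating over $\xi_i$ gives

$$m_{t,i}:=\mathbb E\,\psi_i(\hat z_t(\xi))=\frac1{2\alpha_i}\,\mathbb E\big[Q_t|_{\xi_i=-1}-Q_t|_{\xi_i=1}\big].$$

By (12), both terms in the bracket are nondecreasing in $t$. They lie in $[0,2\Theta]$ for $t\le T$. Hence

$$\sum_{t<T}|m_{t+1,i}-m_{t,i}|\le2\Theta/\alpha_i. \tag{13}$$

The function $\ell_t$ is convex and 1-Lipschitz. Jensen's inequality and Lemma 6(b) therefore give

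$$\ell_t(p_t)\le\mathbb E\,\ell_t\big(H_t(\hat z_{t+1}(\xi))\big)+C\sum_i\|k_i\|^{-2d-2}\,|m_{t+1,i}-m_{t,i}|.$$

Sum over $t<T$. By (12), the first terms contribute at most $2\Theta$. By (13), the others contribute at most $C\Theta\sum_i\|k_i\|^{-d-1/2}$, and this series converges. ∎

**Theorem 10.** Consider system (1) on compact sets, and fix $L\ge1$ and $\kappa>0$. The following bounds hold for all $T$, all priors and all input sequences.

(a) Let Assumptions 1 and 2 hold, and let $\nu\in(0,1/2]$. On every trajectory with drift at most $\nu$, the information rule with quantized observations satisfies
$$\mathcal E_T\le C\Big(1+\sum_{j<T+L}\|w_j\|+T\nu\log\frac1\nu\Big).$$

(b) If in addition $K=1$, then on the same trajectories the information rule with Gaussian observations satisfies
$$\mathcal E_T\le C\Big(1+\sum_{j<T+L}\|w_j\|+T\nu\sqrt{\log\frac1\nu}\Big).$$

(c) Let Assumption 3 hold. On every trajectory, the ensemble rule satisfies
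$$\mathcal E_T\le C\Big(e_0+\sum_{j<T+L}\|w_j\|\Big).$$

We discuss the bounds before proving them.

- They require no excitation, no monitoring of observability and no knowledge of the noise level. They hold for all input sequences, including those produced by feedback.
- Under (c), the error of a target that is detectable with a delay is summable whenever the disturbances are. In particular, it then tends to zero. This applies to the whole state in the second example of Section 3.
- The bounds must be cumulative. After a long period without excitation, no estimator can predict the first informative output accurately.
- The scheme of Schiller and Müller (2024) with horizon $N$ has no such bound. Take $y_t=u_t^\top z$ with constant $z\in\mathbb R^2$. Let $u_t=(1,0)^\top$ at multiples of $N+1$, and $u_t=0$ otherwise. If the initial error in the first component is nonzero but small enough compared with that in the second, no horizon passes their observability test. The prior is never updated, and the same prediction error recurs every $N+1$ steps without any disturbance.

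*Proof of Theorem 10.* Apply Lemma 8 or Lemma 9 to each of the $L$ copies, with the true parameter path. By (4), the loss of this path at time $t$ is at most $|H_t(z)-s_t|+\kappa J_{t+L}$. By (3) and (5), these losses sum to at most $C(e_0+\sum_{j<T+L}\|w_j\|)$.

In case (c), we also have $\|z_{t+1}-z_t\|\le\|B\|\|w_t\|$. In cases (a) and (b), compactness gives $e_0\le C$. Adding the bounds for the copies, and using the second inequality of (4) together with (3), proves the theorem. ∎

The estimators above use all past data. A moving horizon suffices at the following price.

**Corollary 11.** In any case of Theorem 10, suppose that the target is detectable with delay $L$. For every $N\ge1$, there is an estimator that uses only the last $N$ inputs and outputs and satisfies

$$\sum_{t<T}|\hat s_t-s_t|\le C\Big(1+\frac TN+\sum_{j<T+L}\|w_j\|+T\omega(\nu)\Big).$$

The last term is absent in case (c), and $C$ does not depend on $N$.

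*Proof.* For each integer $\tau>-N$, start the estimator of Theorem 10 at time $\max\{\tau,0\}$ with the fixed priors. Let $\hat s_t$ be the average of the runs $\tau=t-N+1,\dots,t$.

By Definition 5, every run has zero ambiguity. Its initial error is bounded by compactness. Fewer than $T+N$ runs are used before time $T$, and their lengths add up to $NT$. Each $w_j$ appears in the bounds of at most $N+L$ runs. Add these bounds and divide by $N$. ∎

## 5. Examples attaining the bounds

The linear dependence in Theorem 10(c) cannot be improved. For $y=z$ and $z^+=z+w$, let $z$ move from $0$ to $\pm\nu$ and back. Suitable signs force an error of at least $\nu$ at every second step. We now show that both logarithms are necessary too.

**Theorem 12.** There are a constant $c>0$ and two systems satisfying Assumptions 1 and 2 with the following properties. Both have a trivial state and a noise-free output $s_t=y_t$ that is 1-Lipschitz in $z$. For every $\nu\in(0,1/8]$ and every estimator, some trajectory with $\|w_t\|\le\nu$ and drift at most $\nu$ satisfies

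$$\liminf_{T\to\infty}\frac1T\sum_{t<T}|\hat s_t-y_t|\ge\begin{cases}c\,\nu\sqrt{\log(1/\nu)}&\text{for the first system, where } d=2,\ z^+=z+w,\\ c\,\nu\log(1/\nu)&\text{for the second system, where } d=4,\ K=17.\end{cases}$$

*Proof.* The 1-Lipschitz functions $\mathbb Z\to[-1,1]$ form a compact metric space, which is a continuous image of the Cantor set. Hence there is a continuous output map for which one component of the input selects any such function.

In both examples, the parameter path is determined by a family of signs. Suppose that, at some time, any two possible values of $z_t$ with opposite values of a particular sign $b$ are at least $2\delta$ apart, where $\delta\le1$. By Lipschitz extension, an input fixed in advance gives $y_t=b\delta$. We then say that $b$ is *displayed with amplitude $\delta$*.

Each sign will be displayed at most once, and $y_t=0$ at all other times. Earlier data therefore do not depend on the sign being displayed. Choosing the signs in their order of display, we can force an error of at least $\delta$ at every display. Signs that are never displayed are set to $+1$.

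**First system.** Let $\mathbb Z=\mathbb W$ be the closed unit disc in $\mathbb C$. Put $n=\lfloor\log_8(1/\nu)\rfloor$ and $\vartheta=n^{-1/2}$. We use a planar version of the recursive graphs of Laakso (2002) and Lang and Plaut (2001).

A *cell of level $k$* is a time interval $[j8^k,(j+1)8^k]$. Cells of level $n$ have velocities $\nu/2$ and $-\nu/2$ alternately. A cell of level $k+1\le n$ with velocity $v$ carries its own sign $b$. Its eight subcells have velocities

$$v,\ v,\ v,\ (1+\mathrm i\vartheta b)v,\ (1-\mathrm i\vartheta b)v,\ v,\ v,\ v.$$

Let $z_0=0$, and let $w_t$ be the velocity of $[t,t+1]$. Since $(1+\vartheta^2)^{n/2}<2$, all speeds lie in $[\nu/2,\nu]$. The path returns to zero every $2\cdot8^n$ steps, so $|z_t|\le8^n\nu\le1$.

Let $b_k$ and $v_k$ be the sign and velocity of a cell of level $k+1$ containing $t$. Let $\tau_k=(8^k-|t-\text{its midpoint}|)_+$. Then

$$z_t=z_t^\circ+\mathrm i\vartheta\sum_{k<n}b_kv_k\tau_k, \tag{14}$$

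where $z^\circ$ does not depend on the signs.

Let $t$ be the midpoint of a cell of level $k+1$, and take two sign assignments with different $b_k$. Let $l\ge k$ be the largest index for which $\tau_l>0$ and the signs $b_l$ differ.

For $j>l$, the time $t$ is interior to a cell of level $j$. If $\tau_j=0$, that cell inherits the velocity of its parent. Hence $v_l$ and all terms of (14) with index above $l$ agree for the two assignments. The terms with index $l$ differ by at least $\vartheta\nu\tau_l$.

If $j<l$ and $\tau_j>0$, then $t$ is more than $3\cdot8^j$ away from both ends of its cell of level $j+1$. Since $\tau_l$ is the distance from $t$ to one end of its cell of level $l$, we have $\tau_l>3\cdot8^j$. The terms with index below $l$ therefore differ in total by at most

$$2\vartheta\nu\cdot\tfrac87\cdot\tfrac13\tau_l=\tfrac{16}{21}\vartheta\nu\tau_l.$$

In all cases $\tau_l\ge8^k$, so the two values of $z_t$ are at least $\vartheta\nu8^k/5$ apart.

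We display the sign of each cell of level $k+1$ at its midpoint, with amplitude $\vartheta\nu8^k/10$. All these midpoints are distinct. Each of the $n$ levels contributes $\vartheta\nu/80$ to the average error, which is therefore at least $\nu\sqrt n/80$.

**Second system.** The binary expansion of an integer $t\ge0$ splits $\{1,\dots,t\}$ into consecutive blocks whose lengths are decreasing powers of two. Let $\mathcal W_t$ contain all prefixes, including the empty one, of words in $\{\pm1\}^t$ that are constant on each block.

For a word $a$ of length at most $t$, let $\Pi_t(a)\in\mathcal W_t$ replace each letter by the first letter of its block. The tree distance $\operatorname{dist}(a,a')$ is the total number of letters of $a$ and $a'$ beyond their longest common prefix. The map $\Pi_t$ preserves lengths and prefixes, so it does not increase this distance.

Define $\iota_t(a)\in\mathbb R^3$ by three coordinates: the length of $a$, the sum of its letters in blocks of length $2^k$ with $k$ even, and the same sum with $k$ odd. On $\mathcal W_t$,

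$$\tfrac1{12}\operatorname{dist}(a,a')\le\|\iota_t(a)-\iota_t(a')\|\le\sqrt2\operatorname{dist}(a,a'). \tag{15}$$

The upper bound is immediate, as is the lower bound when one word is a prefix of the other. Otherwise, the words first differ at the start of a block of some length $2^k$. If both end within that block, the corresponding coordinate differs by exactly $\operatorname{dist}(a,a')$. If not, it differs by at least $2^k-2\cdot2^k/3$, while $\operatorname{dist}(a,a')\le2^{k+2}$. This proves (15).

For $n\ge1$ and $0\le t<2^n$, let $\gamma_{n,t}=2^{-n}+4^{-n}t$ and define the slice

$$\mathcal S_{n,t}=\{(8^{-n}\iota_t(a),\gamma_{n,t}):a\in\mathcal W_t\}.$$

Let $\mathbb Z$ be the union of all slices and the origin. It is compact, and $\mathcal S_{n,t}$ is at least $4^{-n-1}$ away from the rest of $\mathbb Z$.

A further input component $\gamma$ takes values in $\{\gamma_{n,t}\}\cup\{0\}$. We set $g=g^\gamma(z)+w$ with $\|w\|\le1$, where $g^0=0$. For $\gamma=\gamma_{n,t}$ with $t<2^n-1$, the map $g^\gamma$ sends $\mathcal S_{n,t}$ to $\mathcal S_{n,t+1}$ by $\Pi_{t+1}$. It sends every other point to the empty word of $\mathcal S_{n,t+1}$. For $t=2^n-1$, it sends all points to the single point of $\mathcal S_{n,0}$. Since $g^\gamma\to0$ uniformly as $\gamma\to0$, the map $g$ is continuous.

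To verify Assumption 1, follow two points through a composition. If both start in the slice selected by the first input, their tree distance never increases. By (15), their distance grows by at most a factor $12\sqrt2<17$. If exactly one starts there, their distance is initially at least $4^{-n-1}$ and afterwards at most $\sqrt2\,4^{-n}$. If neither does, they merge.

Now put $n=\lceil\log_8(2/\nu)\rceil\ge2$ and apply the inputs $\gamma_{n,t}$ periodically. In each period, take new signs $b_1,b_2,\dots$, and let the parameter at phase $t$ be the word $\Pi_t(b_1\cdots b_t)$. Within a period, its undisturbed successor is $\Pi_{t+1}(b_1\cdots b_{t+1})$ without the last letter. The step between periods needs no disturbance. Hence $\|w_t\|\le\sqrt2\,8^{-n}\le\nu$.

At phases $t\equiv3\cdot2^j\pmod{2^{j+2}}$, where $0\le j\le n-2$, the last block has length $2^j$ and letter $b_{t-2^j+1}$. These letters are distinct members of the sign family, because $t-2^j$ is an odd multiple of $2^{j+1}$. Opposite values give tree distance at least $2^{j+1}$. By (15), we can display this letter with amplitude $8^{-n}2^j/12$.

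The average error is therefore at least $(n-1)8^{-n}/48$. Since $8^{-n}\ge\nu/16$, the claim follows. ∎

**Remark 13.** The first system also satisfies the stronger incremental condition of Schiller and Müller (2024, Ass. 1). On compact sets with invariant $\mathbb Z$, the optimal drift rate for their class is thus $\nu\sqrt{\log(1/\nu)}$ when $V$ is a weighted Euclidean norm. For general $V$, it lies between this rate and $\nu\log(1/\nu)$. We do not determine it in that case, since the second system has been shown to satisfy only Assumption 1.

## Appendix A. Proof of Lemma 6

**(a)** By Assumption 2 and the Lipschitz property of $\varphi$, there is $c_1\ge1$ such that

$$|\tilde s_t-s_t|\le c_1\big(\tilde J_t+J_t+\|\tilde z-z\|_t\big)$$

for every trajectory of length $t$. Define

$$H_t(\zeta)=\min\big\{\tilde s_t+c_1\tilde J_t+c_1\|\tilde z-\zeta\|_t\big\},$$

where the minimum is over these trajectories. The Lipschitz bound is immediate. The true trajectory gives $H_t(z)\le s_t+c_1J_t$, and the preceding inequality gives $H_t(z)\ge s_t-c_1J_t$. Now (5) follows from (3).

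**(b)** Take $M$ from Assumption 3 for $\epsilon=1/(8\sqrt{n_x})$. We first construct a smooth contracting observer. This is a map $E(x,\mathbf y,\pi)$, bounded together with its derivatives up to order $2d+2$, such that

$$\|\partial_xE\|\le\tfrac12\ \text{ everywhere},\qquad E(x,\mathcal Y(x,\pi),\pi)=F(x,\pi)\ \text{ on }\mathbb X\times\mathbb Z\times\mathbb U^M. \tag{16}$$

We may assume that $O$ is bounded. After a cutoff outside a neighborhood of the closure of $O\times\mathbb Z\times\mathbb U^M$, we may also assume that $F$ and $\mathcal Y$ have compact support. Let $\gamma$ be a smooth function that equals one on $\mathbb X$ and has compact support in $O$.

Fix $\pi_0\in\mathbb Z\times\mathbb U^M$ and omit it from the notation. Define $E^0$ componentwise by

$$E^0_i(x,\mathbf y)=\inf_{x'\in O}\big\{F_i(x')+\epsilon\|x-x'\|+c_M\|\mathbf y-\mathcal Y(x')\|\big\},$$

truncated to $[-\sup|F_i|,\sup|F_i|]$. This map is bounded and Lipschitz, with constant $1/8$ in $x$. By (2), $E^0(x,\mathcal Y(x))=F(x)$ on $O$.

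For small $\delta>0$, let $E^1$ be a mollification of $E^0$ at radius $\delta^2$. Let $\eta_\delta$ be a standard mollifier of radius $\delta$, and put

$$E^2(x,\mathbf y)=\int E^1\big(x+a,\ \mathbf y+\mathcal Y(x+a)-\mathcal Y(x)\big)\,\eta_\delta(a)\,da.$$

Since the derivative of $\mathcal Y$ is Lipschitz, $\|\partial_xE^2\|\le1/8+C\delta$.

The function $x\mapsto E^2(x,\mathcal Y(x))$ is the mollification at radius $\delta$ of $x\mapsto E^1(x,\mathcal Y(x))$. The latter differs from $F$ by at most $C\delta^2$ on $O$. Differentiating the mollifier costs a factor $C/\delta$. Hence $F(x)-E^2(x,\mathcal Y(x))$ and its first derivative are at most $C\delta$ on the support of $\gamma$.

For small enough $\delta$, the map

$$E^2(x,\mathbf y)+\gamma(x)\big[F(x,\pi)-E^2(x,\mathcal Y(x,\pi))\big]$$

therefore has both properties in (16) for all $\pi$ in a neighborhood of $\pi_0$. Cover $\mathbb Z\times\mathbb U^M$ by finitely many such neighborhoods. Combine the corresponding maps with subordinate smooth weights in $\pi$ that are nonnegative, compactly supported, sum to one on $\mathbb Z\times\mathbb U^M$ and sum to at most one elsewhere. This preserves both properties and yields $E$.

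We now run this observer for every constant parameter $\zeta$. For $t<M$, let $\chi_t(\zeta)$ be the undisturbed state at time $t$, started from $(\hat x_0,\zeta)$. Then set

$$\chi_{t+M}(\zeta)=E\big(\chi_t(\zeta),\ (y_t,\dots,y_{t+M-1}),\ (\zeta,u_t,\dots,u_{t+M-1})\big).$$

The $j$-th derivative of $\chi_{t+M}$ equals $\partial_xE$ times the $j$-th derivative of $\chi_t$, plus terms involving only derivatives of $E$ and lower derivatives of $\chi_t$. By (16) and induction on $j$, all derivatives up to order $2d+2$ are bounded on $[-\pi\rho,\pi\rho]^d$, uniformly in time and in the data.

Let $H_t(\zeta)$ be $\varphi(\chi_t(\zeta),\zeta,u_t)$ multiplied by a fixed smooth cutoff that equals one on $\mathbb Z$ and is supported inside this cube. Its periodic extension has uniformly bounded $C^{2d+2}$ norm. Integration by parts gives the stated bound on its Fourier coefficients.

Finally, let $\Delta_t=\|\chi_t(z_t)-x_t\|$. Local Lipschitz continuity gives $\Delta_t\le C(e_0+\sum_{j<t}\|w_j\|)$ for $t<M$.

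Put $W_t=\sum_{j=t}^{t+M-1}\|w_j\|$. The true state at time $t+M$ and the intervening outputs differ by at most $CW_t$ from the values of $F$ and $\mathcal Y$ at $(x_t,z_t)$ and the true inputs. Also, $\|z_{t+M}-z_t\|\le CW_t$. By (16) and the uniform Lipschitz bounds on $E$ and $\chi_{t+M}$,

$$\Delta_{t+M}\le\tfrac12\Delta_t+CW_t.$$

Summing this inequality and using $|H_t(z_t)-s_t|\le C\Delta_t$ proves (5). ∎

## Appendix B. Proof of Lemma 7

**Quantized observations.** By telescoping and Assumption 1, a path with drift at most $\nu$ deviates from its undisturbed continuation by at most $Km\nu$ in $m$ steps.

Let $\hat\zeta$ follow the undisturbed dynamics from the most recent recorded point. Since $2^{n-k}\nu\le2\sigma_k$, this continuation stays within $3K\sigma_k$ of $\zeta$, up to and including the next recording time. With Lemma 6(a), this proves (a).

The next recorded point lies within $4K\sigma_k$ of the continuation. By a volume argument, it has at most $(8K+1)^d$ possible values given the earlier records. Since $Y_{t,k}$ is a function of $\zeta$, the mutual information equals the entropy of $Y_{t,k}$. We can therefore take

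$$r_0=\sum_k\sigma_k\log|\mathbb Z_k|\le C,\qquad r_t=d\log(8K+1)\sum_{k:\ 2^{n-k}\text{ divides }t}\sigma_k\quad(t\ge1).$$

Then $\sum_{1\le t<T}r_t\le CT(n+1)2^{-n}$, which proves (b).

**Gaussian observations.** Obtain $\hat\zeta$ by dividing each block of $Y_{t,k}$ by its weight in $\Xi_t$. Then

$$\mathbb E\|\hat\zeta-\zeta\|_t\le\frac{\sqrt d\,\sigma_k}{1-\theta}\le\frac{2\sqrt d\,\sigma_k}{1-\lambda},$$

which proves (a). The Gaussian maximum entropy bound gives

$$\Phi_0(\mu)\le\sum_k\sigma_k\frac d2\log(1+C/\sigma_k^2)\le C=:r_0.$$

For the one-step bound, we need a derivative formula. Let $X=X_s(\zeta)$ depend smoothly on a real variable $s$, with velocity $V=\partial_sX$. Let $Y=X+\sigma G$ have density $p$, and put

$$S=\mathbb E[G\mid Y]=\frac{Y-\mathbb E[X\mid Y]}{\sigma}=-\sigma\nabla\log p(Y).$$

Up to a constant, $\mathrm{MI}(\zeta;Y)=-\int p\log p$. Since $p$ is a finite Gaussian mixture, we may differentiate under the integral and integrate by parts. This gives

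$$\frac d{ds}\mathrm{MI}(\zeta;Y)=\frac1\sigma\,\mathbb E\langle V,S\rangle=\frac1{2\sigma^2}\,\mathbb E\langle V-V',X-X'\rangle. \tag{17}$$

Here $(X',V')$ is a conditionally independent copy of $(X,V)$ given $Y$. The second equality uses $\mathbb E\langle V,G\rangle=0$.

We pass from $\Xi_t$ to $\Xi_{t+1}$ through the intermediate vector

$$\Xi^\circ=\Big(\frac{\theta^{t+1}}{\sqrt{1-\theta^2}}\,\zeta_0,\ \theta^tg_0(\zeta_0),\ \dots,\ \theta g_{t-1}(\zeta_{t-1}),\ g_t(\zeta_t)\Big).$$

*Step 1: the undisturbed dynamics create no information.* We have $K=1$ and

$$\frac{\theta^{2t+2}}{1-\theta^2}+\theta^{2t}=\frac{\theta^{2t}}{1-\theta^2}.$$

Hence the distance between the values of $\Xi^\circ$ on two paths is at most the distance between the values of $\Xi_t$.

Along $X_s=(\Xi_t\cos s,\ \Xi^\circ\sin s)$, $0\le s\le\pi/2$, all pairwise distances are therefore nonincreasing. Thus the last expression in (17) is nonpositive. At either endpoint, the additional coordinates contain only noise. Replacing $\Xi_t$ by $\Xi^\circ$ consequently does not increase the mutual information at any scale. This step is a case of the entropic Kneser–Poulsen inequality of Aishwarya and Li (2024).

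*Step 2: the effects of the drift on different scales are almost orthogonal.* Let $X_s=\Xi^\circ+sV$ for $0\le s\le1$, where $V=\Xi_{t+1}-\Xi^\circ$. The $d$-dimensional blocks of $V$ satisfy $V^{(0)}=0$ and $\|V^{(j+1)}\|\le\theta^{t-j}\nu$.

Couple the scales by letting $\sigma_kG_k$ be the value at time $\sigma_k^2$ of one Brownian motion independent of $\zeta$. Put $Y_k=X_s+\sigma_kG_k$ and $S_k=\mathbb E[G_k\mid Y_k]$. By (17),

$$\frac d{ds}\sum_{k=0}^n\sigma_k\mathrm{MI}(\zeta;Y_k)=\mathbb E\Big\langle V,\sum_{k=0}^nS_k\Big\rangle. \tag{18}$$

Let $l>k$. The difference $Y_k-Y_l$ is independent of $(\zeta,G_l)$, so $S_l=\mathbb E[G_l\mid Y_l,Y_k]$. Moreover, $\mathbb E[G_l\mid\zeta,G_k]=2^{k-l}G_k$. It follows that

$$\mathbb E[S_l\mid Y_k]=\mathbb E[G_l\mid Y_k]=2^{k-l}S_k.$$

By Jensen's inequality, each block satisfies $\mathbb E\|S_k^{(j)}\|^2\le d$. Therefore

$$\mathbb E\Big\|\sum_{k=0}^nS_k^{(j)}\Big\|^2\le d\sum_{k,l=0}^n2^{-|k-l|}\le3d(n+1).$$

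Applying the Cauchy–Schwarz inequality to each block, we bound (18) by

$$r_{t+1}:=\frac{\nu\sqrt{3d(n+1)}}{1-\theta}.$$

Integrating over $s$ and using Step 1 gives $\Phi_{t+1}(\mu)\le\Phi_t(\mu)+r_{t+1}$. Since $n+1\le3\log_2(1/\nu)$, this proves (b). ∎
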